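**ONE-PARAMETER LEVEL MOTION BEYOND THE TENFOLD WAY: THE UNITARY LAGUERRE ENSEMBLE AT HALF-INTEGER INDEX**

Claude

*Autonomous unpublished manuscript*

**Abstract**

Macêdo's Brownian motion model gives a parametric two-point function at the hard edge of the unitary Laguerre ensemble for every index $\alpha>-1$. We ask whether any spectrum depending on a parameter has this correlator. The Gaussian ensembles of the ten symmetry classes supply one for $\alpha=0,1,2,\dots$ and $\alpha=\pm1/2$. We construct one for $\alpha=3/2,5/2,\dots$ from an explicit distribution on pencils of square matrices. We also prove that no spectrum has this correlator if $\alpha<-1/2$, and that the law of our $N\times N$ matrix model cannot be extended by the same formula to two parameters if $\alpha$ is not an integer and $N\ge\alpha+2$. The other real values of $\alpha$ remain open in the hard-edge limit.

PACS numbers: 05.40.-a, 02.10.Yn, 73.23.-b

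&nbsp;

The exponents of level repulsion in random matrix theory were originally fixed by symmetry. Dyson's three classes [1], together with the chiral and superconducting ones, form a table indexed by symmetric spaces [2]. For a single spectrum the table is no real restriction, since matrix models exist for continuous ranges of the exponents [3]. Much less is known about spectra that move with an external parameter $u$. Their correlations are usually computed from Dyson's Brownian motion, with the fictitious time identified as $\tau=\delta u^2$ [4].

Macêdo [5] applied this rule to the Laguerre ensemble, in connection with the transmission eigenvalues of disordered conductors. We consider only the unitary case $\beta=2$ and use units in which his constants $\pi\rho_0$ and $\gamma$ equal one. The density at the hard edge is
$$\rho(x)=x\int_0^1 s\,J_\alpha(sx)^2\,ds, \tag{1}$$
and his result for the covariance of the densities at $u$ and $u+\delta u$ is
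$$S(x,x',\delta u)=xx'\int_0^1\! s\,ds\int_1^\infty\! s'ds'\,J_\alpha(sx)J_\alpha(sx')J_\alpha(s'x)J_\alpha(s'x')\,e^{\delta u^2(s^2-s'^2)/2}. \tag{2}$$
At $\delta u=0$ we read (2) as its weak limit. He proposed that every $\alpha>-1$ labels a universality class.

The rule $\tau=\delta u^2$ prescribes a law for each pair of parameter values. It does not guarantee that these laws fit together into one random function of $u$. Matrix diffusions with continuous exponents [6] do not settle this, because their pair laws have $\tau=|\delta u|$ and their levels have no velocities. Nor is it enough that (2) is a positive definite kernel, as Theorem 3 below shows.

For integer $\alpha\ge0$ the required spectrum is given by the singular values of $X_0\cos\theta+X_1\sin\theta$, where $X_0,X_1$ are independent complex Gaussian matrices of size $N\times(N+\alpha)$. Gaussian pencils in classes D and C give $\alpha=-1/2$ and $1/2$ [7]. These are all the hard-edge entries of the table with $\beta=2$. One may try to continue in $\alpha$ through the joint Gram matrix of $X_0$ and $X_1$, which is a Wishart matrix of size $2N$ with $N+\alpha$ degrees of freedom. By Gindikin's theorem [8], it exists for non-integer $\alpha$ only if $\alpha>N-1$. This route therefore closes as $N\to\infty$.

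In this letter we show that every positive half-integer index nevertheless occurs, at every $N$ and in the limit. The values $\alpha=3/2,5/2,\dots$ give densities vanishing as $x^4,x^6,\dots$ at the edge, and lie outside the table. The closest earlier construction is the induced Ginibre ensemble [9], which replaces a single rectangular matrix by a reweighted square one. We do this for a whole pencil. The matrix Riccati equation that performs the replacement turns $\alpha$ into $2\alpha$ in Gindikin's condition. In the language of Scott and Sokal [10], we find completely monotone inverse powers of a block Hankel determinant at exponents that are forbidden for the general Hermitian determinant.

To fix the model at finite $N$, let $\phi_k(\lambda)\propto\lambda^{\alpha/2}e^{-\lambda/2}L_k^\alpha(\lambda)$ be the orthonormal Laguerre functions. The free-fermion solution of the Fokker–Planck equation of Ref. 5 gives the equilibrium two-time probability density
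$$\mathcal P_r(\lambda,\lambda')=\frac{r^{-N(N-1)}}{N!^2}\det[\phi_{j-1}(\lambda_i)]\,\det\Big[\sum_{k\ge0}r^{2k}\phi_k(\lambda_i)\phi_k(\lambda'_j)\Big]\det[\phi_{j-1}(\lambda'_i)], \tag{3}$$
where $0<r<1$ and $-\ln r$ is proportional to $\tau$. For integer $\alpha$, this is the joint law of the squared singular values of two standard complex Gaussian $N\times(N+\alpha)$ matrices whose corresponding entries have correlation $r$ [11].

We shall use the following facts about the Riesz distributions $R_a$ on Hermitian $N\times N$ matrices [8]. They form an entire family of tempered distributions, supported on the positive semidefinite cone, with
$$\int e^{-\operatorname{tr}PY}R_a(dY)=(\det P)^{-a},\qquad P>0. \tag{4}$$
For $\operatorname{Re}a>N-1$, $R_a$ has a density $R_a(Y)\propto(\det Y)^{a-N}$ on the cone. For a positive integer $a$ it is the image of $\pi^{-Na}dy$ under $y\mapsto yy^\dagger$, $y\in\mathbb C^{N\times a}$. Gindikin's theorem says that $R_a$ is a positive measure exactly when $a$ belongs to
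$$\mathcal G_N=\{0,1,\dots,N-1\}\cup(N-1,\infty).$$

Call a complex $N\times N$ matrix $D$ *stable* if its eigenvalues have positive real parts. For stable $D$, the equation $DZ+ZD^\dagger=Y$ has the unique solution
$$Z=\int_0^\infty e^{-tD}\,Y\,e^{-tD^\dagger}dt .$$
For $\alpha>0$ with $2\alpha\in\mathcal G_N$, define
$$\omega_\alpha(D)=\int e^{-\operatorname{tr}Z}(\det Z)^{-\alpha}\,R_{2\alpha}(dY)\ \in[0,\infty] \tag{5}$$
if $D$ is stable, and $\omega_\alpha(D)=0$ otherwise. For $\alpha=1/2$ this is an integral over a single vector.

The results are as follows.

**Theorem 1.** *Let $N\ge1$ and $\alpha>0$. Suppose that $2\alpha$ is an integer or exceeds $N-1$. Then*
$$e^{-\operatorname{tr}X_0X_0^\dagger-\operatorname{tr}X_1X_1^\dagger}\;|\det X_0|^{4\alpha}\;\omega_\alpha(-iX_0^{-1}X_1) \tag{6}$$
*can be normalized to a probability density on pairs of complex $N\times N$ matrices. Put $X(\theta)=X_0\cos\theta+X_1\sin\theta$, and let $\lambda_1(\theta)\le\dots\le\lambda_N(\theta)$ be the eigenvalues of $M(\theta)=X(\theta)X(\theta)^\dagger$.*

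*(a) For finitely many angles $\theta_k$ and matrices $\Lambda_k\ge0$, with $e_k=(\cos\theta_k,\sin\theta_k)^T$,*
$$\Big\langle\exp\Big(-\sum_k\operatorname{tr}\Lambda_kM(\theta_k)\Big)\Big\rangle=\det\Big(1+\sum_ke_ke_k^T\otimes\Lambda_k\Big)^{-(N+\alpha)}. \tag{7}$$
*In particular $M$ is stationary.*

*(b) If $r=|\cos(\theta-\theta')|$ lies in $(0,1)$, the unordered spectra at $\theta$ and $\theta'$ have joint density (3).*

*(c) At each $\theta$, the velocities $d\sqrt{\lambda_i}/d\theta$ are independent centered Gaussians of variance $1/2$, independent of the levels.*

For integer $\alpha$, (7) is also the Laplace transform for the rectangular Gaussian pencil. Thus a complex pencil can in effect have half a column.

**Theorem 2.** *Let $2\alpha$ be a positive integer, and put $x_i^N(u)=2\big[N\lambda_i(u/\sqrt{2N})\big]^{1/2}$. As $N\to\infty$, these processes are tight for locally uniform convergence of each level. Every limit point is a stationary family of locally finite spectra with absolutely continuous levels. Its density is (1), and its two-point function is (2) for all $\delta u$.*

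The third result gives two limits on such constructions.

**Theorem 3.** *(a) Let $-1<\alpha<-1/2$. No family of random locally finite spectra in $[0,\infty)$, indexed by $u\in\mathbb R$, has density (1) and two-point function (2). No regularity in $u$ is assumed.*

*(b) Let $\alpha>0$ be a non-integer and $N\ge\alpha+2$. No family of random positive semidefinite $N\times N$ matrices $M(e)$, indexed by unit vectors $e\in\mathbb R^3$, satisfies (7) with $M(e_k)$ in place of $M(\theta_k)$.*

We turn to the proofs. The main step is the following identity.

**Lemma.** *Let $\alpha$ be as in Theorem 1. For $C>0$ and Hermitian $\Theta$ put*
$$F(D)=\exp\big[-\operatorname{tr}CDD^\dagger-i\operatorname{tr}\Theta(D-D^\dagger)\big]>0 .$$
*Then*
$$\int F(D)\,\omega_\alpha(D)\,dD=\pi^{N^2}(\det C)^{-N-\alpha}\,e^{\operatorname{tr}\Theta C^{-1}\Theta}. \tag{8}$$

*Proof.* Let $\mathcal J(D)$ be the determinant of the map $Z\mapsto DZ+ZD^\dagger$ on Hermitian matrices. It is a polynomial in the entries of $D$ and $\bar D$, and equals $\prod_{i,j}(d_i+\bar d_j)$ in terms of the eigenvalues $d_i$. It is positive for stable $D$ and vanishes if some $\operatorname{Re}d_i=0$.

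*Step 1: the case $\alpha>N-1$.* By a Gaussian integration and (4), the right side of (8) is
$$\int dD_0\int_{W>0}dW\,R_\alpha(W)\,e^{-\operatorname{tr}CW}F(D_0),$$
where $D_0$ runs over all complex matrices. We use the standard theorem on the algebraic Riccati equation [12]: for every $D_0$ and $W>0$ there is exactly one Hermitian $\Pi$ such that
$$D_0\Pi+\Pi D_0^\dagger+\Pi^2=W$$
and $D=D_0+\Pi$ is stable.

We have $DD^\dagger=D_0D_0^\dagger+W$ and $D-D^\dagger=D_0-D_0^\dagger$, so $e^{-\operatorname{tr}CW}F(D_0)=F(D)$. At fixed $D_0$, $\delta W=D\,\delta\Pi+\delta\Pi\,D^\dagger$. Hence $dD_0\,dW=\mathcal J(D)\,dD\,d\Pi$. It remains to show, for stable $D$, that
$$\mathcal J(D)\int R_\alpha(D\Pi+\Pi D^\dagger-\Pi^2)\,d\Pi=\omega_\alpha(D). \tag{9}$$

Where the integrand is nonzero, $D\Pi+\Pi D^\dagger>0$, and therefore $\Pi>0$. Following the usual linearization of Riccati equations, put $P=\Pi^{-1}$ and
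$$V=PWP=PD+D^\dagger P-1 .$$
Every $V>0$ comes from exactly one $P$, and this $P$ is positive definite. The Jacobians are $d\Pi=(\det P)^{-2N}dP$ and $dV=\mathcal J(D)\,dP$. Also $R_\alpha(W)=(\det P)^{2N-2\alpha}R_\alpha(V)$. The left side of (9) is thus
$$\int R_\alpha(V)\,(\det P)^{-2\alpha}\,dV .$$
Represent $(\det P)^{-2\alpha}$ by (4). If $Y=DZ+ZD^\dagger$, then $\operatorname{tr}PY=\operatorname{tr}(1+V)Z$. The integral over $V$ gives $e^{-\operatorname{tr}Z}(\det Z)^{-\alpha}$, which proves (9).

*Step 2: another form of the integral.* Now let $\alpha>0$ be any value with $2\alpha\in\mathcal G_N$. All integrands in this step are nonnegative, so the order of integration is free. The measure $R_{2\alpha}$ has no atom at zero.

Fix $Y\ge0$ with $Y\ne0$, and choose a vector $y\ne0$ with $Y\ge yy^\dagger$. For almost every stable $D$ the vectors $y,Dy,\dots,D^{N-1}y$ are independent, and then $Z>0$. Such a $D$ has a unique representation
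$$D=(Y/2+iA)Z^{-1},\qquad Z>0,\quad A=A^\dagger .$$
Conversely, a matrix of this form satisfies $DZ+ZD^\dagger=Y\ge0$. Its eigenvalues have nonnegative real parts, so it is stable unless $\mathcal J(D)=0$.

From $\delta D=(i\,\delta A-D\,\delta Z)Z^{-1}$ we get
$$dD=c_N\,\mathcal J(D)(\det Z)^{-2N}dZ\,dA,$$
where $c_N$ depends only on $N$. At fixed $Z$, substitute $A=Z^{1/2}HZ^{1/2}$ and $Y=Z^{1/2}KZ^{1/2}$. These substitutions contribute $(\det Z)^N$ and $(\det Z)^{2\alpha}$. The left side of (8) becomes
$$c_N\int\Psi_\alpha(K)\,R_{2\alpha}(dK), \tag{10}$$
where
$$\Psi_\alpha(K)=\int_{Z>0}dZ\,e^{-\operatorname{tr}Z}(\det Z)^{\alpha-N}\int dH\;(\mathcal JF)\big(Z^{1/2}(K/2+iH)Z^{-1/2}\big).$$

*Step 3: continuation in $\alpha$.* The factor $(\det Z)^{\alpha-N}$ is not locally integrable for $\alpha\le N-1$. We show that the integral over $H$ compensates for this whenever $\operatorname{Re}\alpha>0$.

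Write $Z=U\operatorname{diag}(z)U^\dagger$ with $z_1>\dots>z_N>0$, so that $dZ\propto\prod_{i<j}(z_i-z_j)^2dz\,dU$. Put $\tilde K=U^\dagger KU$ and $\tilde H=U^\dagger HU$. The argument of $\mathcal JF$ is $UEU^\dagger$, where
$$E_{ij}=(z_i/z_j)^{1/2}(\tilde K_{ij}/2+i\tilde H_{ij}).$$
Replace $\tilde H$ by the variables $t_{ii}=\tilde H_{ii}\in\mathbb R$ and $t_{ij}=E_{ij}\in\mathbb C$ for $i<j$. With $q_{ij}=(z_j/z_i)^{1/2}\le1$,
$$E_{ii}=\tilde K_{ii}/2+it_{ii},\qquad E_{ij}=t_{ij},\qquad E_{ji}=q_{ij}\tilde K_{ji}-q_{ij}^2\,\bar t_{ij}. \tag{11}$$
We have $dH\propto\prod_{i<j}q_{ij}^2\,dt$. Since $(z_i-z_j)^2q_{ij}^2=z_iz_j(1-q_{ij}^2)^2$, it follows that
$$\Psi_\alpha(K)=c'_N\int dU\int dz\,\prod_iz_i^{\alpha-1}e^{-z_i}\prod_{i<j}(1-q_{ij}^2)^2\int dt\,(\mathcal JF)(UEU^\dagger). \tag{12}$$

The function $\mathcal JF$ is a polynomial times a Gaussian. By (11), $E$ is linear in $(K,t)$ with uniformly bounded coefficients, and
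$$\operatorname{tr}EE^\dagger\ge|t|^2+(\operatorname{tr}K)^2/4N .$$
Hence every $K$-derivative of the last integrand in (12) decays faster than any power of $|t|+|\operatorname{tr}K|$, uniformly in $U$ and $z$. The remaining weight is integrable for $\operatorname{Re}\alpha>0$.

Thus (12) is smooth on all Hermitian $K$ and holomorphic in $\operatorname{Re}\alpha>0$. On the cone $\operatorname{tr}K$ controls $\|K\|$, so $\Psi_\alpha$ and its derivatives decay rapidly within unit distance of the cone, locally uniformly in $\alpha$. Multiply $\Psi_\alpha$ by a fixed smooth cutoff with bounded derivatives, supported in this region and equal to one near the cone. The result is a holomorphic family of Schwartz functions.

It follows that (10), read as a pairing with the distribution $R_{2\alpha}$, is holomorphic in $\operatorname{Re}\alpha>0$. By Steps 1 and 2 it equals the right side of (8) for $\alpha>N-1$, and hence throughout the half-plane. By Step 2 it equals the left side of (8) whenever $2\alpha\in\mathcal G_N$. ∎

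*Proof of Theorem 1.* Write $X_1=iX_0D$, so that $dX_1=|\det X_0|^{2N}dD$. Let $T_0,T_1,T_2$ be Hermitian, with
$$T=\begin{pmatrix}T_0&T_1\\T_1&T_2\end{pmatrix}>0 .$$
Replace the Gaussian factor in (6) by
$$\exp\big(-\operatorname{tr}[T_0X_0X_0^\dagger+T_1(X_0X_1^\dagger+X_1X_0^\dagger)+T_2X_1X_1^\dagger]\big).$$
The integral over $D$ is (8), with $C=X_0^\dagger T_2X_0$ and $\Theta=X_0^\dagger T_1X_0$. What remains is
$$\pi^{N^2}(\det T_2)^{-N-\alpha}\int|\det X_0|^{2\alpha}\,e^{-\operatorname{tr}X_0^\dagger(T_0-T_1T_2^{-1}T_1)X_0}\,dX_0 .$$
After a linear change of $X_0$ and Schur's determinant formula, this is a finite positive constant times $(\det T)^{-N-\alpha}$. Taking $T=1$ normalizes (6). Taking $T=1+\sum_ke_ke_k^T\otimes\Lambda_k$ gives (7), whose right side is invariant under a common rotation of the $e_k$. This proves (a).

For (b), let $f$ and $g$ be symmetric polynomials. By (7), the moment $\langle f(\lambda(\theta))g(\lambda(\theta'))\rangle$ is a polynomial in $\alpha$.

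The corresponding moment of (3) is also a polynomial in $\alpha$. To see this, let $p_k$ be the monic Laguerre polynomials and use the orthogonal basis $\det[p_{k_j}(\lambda_i)]$ of antisymmetric polynomials. Let $\Omega$ be the element with $k_j=j-1$, and let $\mathcal U$ multiply each element by $r^{2\sum k_j-N(N-1)}$. The moment is the coefficient of $\Omega$ in $f\,\mathcal U(g\Omega)$. Multiplication by $f$ or $g$ has matrix entries polynomial in $\alpha$, because
$$\lambda p_k=p_{k+1}+(2k+\alpha+1)p_k+k(k+\alpha)p_{k-1}.$$

The two polynomials agree at every positive integer $\alpha$, where both describe Gaussian matrices. They therefore agree identically. Both laws have exponential moments, so they coincide.

For (c) we may take $\theta=0$. Given $X_0$, the density of $D$ is proportional to $\omega_\alpha(D)e^{-\operatorname{tr}CDD^\dagger}$ with $C=X_0^\dagger X_0$. Since $M'(0)=iX_0(D-D^\dagger)X_0^\dagger$, Eq. (8) gives, for Hermitian $\Lambda$,
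$$\big\langle e^{-\operatorname{tr}\Lambda M'(0)}\,\big|\,X_0\big\rangle=e^{\operatorname{tr}\Lambda^2M(0)} .$$
The eigenvalues of $M(0)$ are almost surely positive and distinct. Taking $\Lambda$ diagonal in its eigenbasis shows that the $\lambda_i'(0)$ are conditionally independent centered Gaussians of variances $2\lambda_i$. This is (c). ∎

*Proof of Theorem 2.* By (3), the density of the $\lambda_i$ is $\sum_{k<N}\phi_k^2$. A linear statistic acting on the ground state creates at most one particle-hole pair, so the two-point function is
$$\sum_{k<N\le l}r^{2(l-k)}\phi_k(\lambda)\phi_l(\lambda)\phi_k(\lambda')\phi_l(\lambda'). \tag{13}$$
Set $\lambda=x^2/4N$, $d\lambda=x\,dx/2N$ and $r=\cos(\delta u/\sqrt{2N})$. We use two classical facts [13]:

- $\phi_k(x^2/4N)\to J_\alpha(sx)$ when $k/N\to s^2>0$;
- for $\alpha\ge0$, $e^{-\lambda/2}|L_k^\alpha(\lambda)|\le L_k^\alpha(0)$, so that $\phi_k(\lambda)^2\le\text{const}\,[(k+1)\lambda]^\alpha$.

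For large $N$ we also have $r^{2(l-k)}\le e^{-\delta u^2(l-k)/2N}$. By dominated convergence of the Riemann sums, the rescaled density tends to (1), and for $\delta u\ne0$ the rescaled form of (13) tends to (2). The convergence is bounded on bounded sets.

At fixed $u$ the spectrum is determinantal with a projection kernel. The number of levels in $[0,R]$ is therefore distributed as a sum of independent Bernoulli variables [14]. Its exponential moments are bounded uniformly in $N$, and its variance is at most its mean. Since $\int_0^\infty\rho=\infty$, each $x_i^N(0)$ is tight.

Each $x_i^N$ is Lipschitz, being a rescaled singular value of $X(\theta)$. By Theorem 1(c),
$$\Big\langle\int_{-R}^R(\dot x_i^N)^2\,du\Big\rangle=2R .$$
Balls of the Sobolev space $H^1[-R,R]$ are compact in $C[-R,R]$. This proves tightness and shows that the limiting levels lie locally in $H^1$.

Stationarity passes to the limit. The bounds on the number of levels give local finiteness at each rational $u$. They give it at all $u$ simultaneously as well: if the ordered levels stayed bounded at some $u$, their $H^1$ seminorms on a surrounding interval would tend to infinity, contradicting the last display by Fatou's lemma. The same bounds give convergence of the moments of compactly supported continuous linear statistics. Hence the limit has density (1) and two-point function (2) for $\delta u\neq0$. The case $\delta u=0$ follows by continuity of the levels. ∎

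*Proof of Theorem 3(a).* Suppose such a family exists, and put $n=2\alpha+2\in(0,1)$. We examine the rare event that a level comes very close to the edge. With $\tau=\delta u^2$, write (2) as $S=B_\tau(G_\tau-B_{-\tau})$, where
$$B_\tau=\sqrt{xx'}\int_0^1sJ_\alpha(sx)J_\alpha(sx')e^{\tau s^2/2}ds,\qquad G_\tau=\sqrt{xx'}\int_0^\infty sJ_\alpha(sx)J_\alpha(sx')e^{-\tau s^2/2}ds,$$
and $G_0=\delta(x-x')$. By Weber's integral, $(x'/x)^{\alpha+1/2}G_\tau$ is the transition density of the reflecting Bessel process of dimension $n$. Its semigroup $e^{\tau L/2}$, with $L=\partial_z^2+(n-1)z^{-1}\partial_z$, is self-adjoint for $(f,g)=\int_0^\infty fg\,z^{n-1}dz$.

As $\epsilon\to0$,
$$B_{\pm\epsilon^2\tau}(\epsilon z,\epsilon z')=\kappa\,(\epsilon^2zz')^{\alpha+1/2}(1+o(1))$$
uniformly on bounded sets, for some $\kappa>0$. On $[0,R\epsilon]^2$, the terms $\rho(x)\rho(x')$ and $B_{\epsilon^2\tau}B_{-\epsilon^2\tau}$ therefore have mass $O(\epsilon^{2n})$. At $\tau=0$ this shows that the expected number of pairs of levels in $[0,R\epsilon]$ is $O(\epsilon^{2n})$. A bounded linear statistic supported there differs from the contribution of the lowest level by $O(\epsilon^n)$ in $L^2$.

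Put $z_\epsilon(u)=x_1(\epsilon u)/\epsilon$, with $x_1=\infty$ for an empty spectrum. For bounded $f,g$ of bounded support we obtain
$$\big\langle f(z_\epsilon(u))\,g(z_\epsilon(v))\big\rangle=\kappa\epsilon^n\big[(f,e^{(u-v)^2L/2}g)+o(1)\big]. \tag{14}$$

Condition on $z_\epsilon(0)\le1$, an event of probability asymptotic to $\kappa\epsilon^n/n$. By (14), the pair $(z_\epsilon(0),z_\epsilon(u))$ converges in law to the Bessel process at times $0$ and $u^2$, started with density $nz^{n-1}$ on $[0,1]$. Along a subsequence we get a limit $z(u)$, jointly for all rational $u$.

For continuous $f$ of compact support, dropping the conditioning event and using (14) gives
$$\Big\langle\Big|\sum_{k=0}^3(-1)^k\tbinom3kf(z(u+kv))\Big|^2\Big\rangle\le n\,\big(f,h(-v^2L/2)f\big),$$
where
$$h(y)=20-30e^{-y}+12e^{-4y}-2e^{-9y}\le\text{const}\;y^3\qquad(y\ge0).$$
By truncation and Fatou's lemma the inequality extends to $f(z)=z^2e^{-\eta z^2}$. For this $f$, scaling gives $(f,(-L)^3f)\propto\eta^{1-n/2}$, which tends to zero with $\eta$. By Fatou's lemma again, all third differences of $Q(u)=z(u)^2$ vanish almost surely. Thus
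$$Q(u)=Q_0+2Q_1u+Q_2u^2$$
on the rationals, and $Q\ge0$ forces $Q_1^2\le Q_0Q_2$.

Given $Q_0$, the variable $Q(u)$ has the law of a squared Bessel process at time $u^2$. Its mean is $Q_0+nu^2$ and its variance is $4Q_0u^2+2nu^4$. Comparing coefficients of $u^2$ gives
$$\langle Q_1^2\rangle=\langle Q_0\rangle,\qquad\langle Q_0Q_2\rangle=n\langle Q_0\rangle .$$
Since $\langle Q_0\rangle>0$, we get $n\ge1$, a contradiction. ∎

*Proof of Theorem 3(b).* View matrices on $\mathbb C^3\otimes\mathbb C^N$ as $N\times N$ arrays of $3\times3$ blocks. Let $\mathcal T$ be the space of Hermitian matrices all of whose blocks are symmetric. Its elements are the sums $\sum_{k=1}^6f_kf_k^T\otimes\Lambda_k$ with Hermitian $\Lambda_k$, for six suitable fixed real unit vectors $f_k$. Its orthogonal complement consists of the Hermitian matrices with antisymmetric blocks.

Choose pairwise non-parallel unit vectors $e_0,\dots,e_N\in\mathbb R^3$. Let $v_1,\dots,v_N$ be the standard basis of $\mathbb C^N$, let $v_0=v_1+\dots+v_N$, and put
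$$T_*=\sum_{j=0}^Ne_je_j^T\otimes v_jv_j^\dagger .$$
The vectors $e_j\otimes v_j$ are independent, so the kernel $\mathcal V$ of $T_*$ has dimension $2N-1$.

We claim that compression to $\mathcal V$ maps $\mathcal T$ onto all Hermitian matrices on $\mathcal V$. Otherwise some nonzero Hermitian $K$ with antisymmetric blocks annihilates every $e_j\otimes v_j$. Then $K_{jk}e_k=0$ for $1\le j,k\le N$. Since $K_{jk}=-\overline{K_{kj}}$, also $K_{jk}e_j=0$. An antisymmetric $3\times3$ matrix with two independent null vectors vanishes, so $K_{jk}=0$ for $j\ne k$. The vector $e_0\otimes v_0$ now gives $K_{jj}e_0=0$, so the diagonal blocks vanish too. This proves the claim. Let $\iota$ be a linear right inverse of the compression.

Suppose the family $M(e)$ exists, and reweight its law by $\exp[-t\sum_jv_j^\dagger M(e_j)v_j]$ with $t>0$. Under the original law each $\operatorname{tr}M(e)$ is gamma distributed, so (7) extends analytically to small Hermitian $\Lambda_k$ at the points $f_k$. Hence, for $A$ in a neighborhood of zero independent of $t$,
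$$A\mapsto\det\big(1+(1+tT_*)^{-1}\iota A\big)^{-(N+\alpha)}$$
is the Laplace transform of a probability measure on Hermitian matrices on $\mathcal V$.

As $t\to\infty$, $(1+tT_*)^{-1}$ tends to the projection on $\mathcal V$, and this function tends to $\det(1+A)^{-(N+\alpha)}$. By the continuity theorem the limit is again the Laplace transform of a probability measure. Gindikin's theorem then requires $N+\alpha\in\mathcal G_{2N-1}$. This fails, because $N+\alpha$ is a non-integer not exceeding $2N-2$. ∎

In conclusion, the hard-edge correlator (2) is realized by a continuously moving spectrum at every positive half-integer $\alpha$, including infinitely many values that belong to none of the ten symmetry classes. For $\alpha<-1/2$ it is realized by no spectrum. We have not decided the case $\alpha>-1/2$ with $2\alpha\notin\mathbb Z$, where Theorem 1 applies only if $\alpha>0$ and $N<2\alpha+1$. Theorem 3(b) concerns the matrix law (7), and does not exclude other two-parameter models with the same eigenvalue correlator.
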